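# Non-preemptive coordination mechanisms with guaranteed equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local coordination mechanisms for the makespan on $m$ unrelated machines in which a machine may only choose the order of its jobs, with no preemption and no idle time. The known mechanism of this kind with price of anarchy $O(\log m)$ can fail to have a pure equilibrium. The best published bound for a mechanism that always has one is $\Theta(m)$.

Our main result is a randomized mechanism that, for jobs minimizing expected completion time, always induces a potential game. Its pure price of anarchy is $O(\log m)$ and its price of stability is constant. It rests on a structural theorem about random orders, and is defined by a recursion of exponential size. We also give a simple deterministic mechanism that induces a potential game with pure price of anarchy $O(\log^2 m)$. Finally, we show that the best price of anarchy of a deterministic mechanism over mixed equilibria is $\Theta(\log^2 m/\log\log m)$. The lower bound does not assume independence of irrelevant alternatives.

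## 1 Introduction

An instance of unrelated machine scheduling has $m\ge2$ machines and $n$ jobs. Job $j$ has an ID and takes time $p_{ij}\in(0,\infty]$ on machine $i$. Each job selects a machine on which its time is finite. The *policy* of a machine maps the set of jobs that selected it to an order of these jobs or, if the policy is *randomized*, to a distribution over orders. The jobs then run back to back from time 0, and each leaves as soon as it is finished.

Policies are *local*: they may use $m$ and the IDs and full processing time vectors of their own jobs, but nothing about other jobs. In all of our results, a *mechanism* means one such policy for each machine. In particular, preemption and idle time are excluded.

Each job minimizes its expected completion time. The *makespan* is the largest load of a machine. The *pure price of anarchy* of a mechanism is the supremum, over instances and pure Nash equilibria, of the ratio of the makespan to the optimal makespan. The *price of stability* uses the best pure equilibrium of each instance. The *mixed price of anarchy* uses the expected makespan of mixed equilibria. By a *potential game* we mean one in which some function of the assignment decreases with every improving move, so that a pure equilibrium exists.

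A deterministic policy satisfies *independence of irrelevant alternatives* (IIA) if no third job can affect the relative order of two jobs. Fleischer and Svitkina [10], repairing an argument of Azar, Jain, and Mirrokni [3], proved that such policies have pure price of anarchy $\Omega(\log m)$. The inefficiency-based policy of [3] attains $O(\log m)$. However, its games need not have a pure equilibrium, and then the bound says nothing. To our knowledge, every published mechanism that guarantees a pure equilibrium and a ratio of $o(m)$ uses preemption or delays. We ask what ordering alone can achieve at equilibria that are certain to exist, and give three answers.

First, if the machines may randomize, the logarithmic bound survives. In Section 2 we give a mechanism that uses no IDs, induces a potential game, and has pure price of anarchy $O(\log m)$ and price of stability $O(1)$. We also show that randomization breaks the bound of [10]: a second mechanism has pure price of anarchy $O(\log m/\log\log m)$, though we do not claim that it always has a pure equilibrium.

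Second, if nobody randomizes, a polylogarithmic bound is still possible. In Section 3 we give a deterministic mechanism, violating IIA, that induces a potential game with pure price of anarchy $O(\log^2m)$. Best responses converge in $n$ rounds.

Third, if only the jobs randomize, we find the exact order. In Section 4 we show that every deterministic mechanism has mixed price of anarchy $\Omega(\log^2m/\log\log m)$, and that the inefficiency-based policy matches this. Along the way we remove IIA from the theorem of [10].

We do not know whether the bounds of our two potential games are optimal among randomized and deterministic mechanisms, respectively, that guarantee pure equilibria. We also do not know how to evaluate the first mechanism in polynomial time.

### 1.1 Related work

Coordination mechanisms were introduced in [6]. Immorlica et al. [12] showed that ShortestFirst induces a potential game on unrelated machines. Its price of anarchy is $\Theta(m)$ [3, 12]. The journal paper [2] contains the lower bounds of [3, 10].

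More is known when preemption and delays are allowed. Azar et al. [3] obtain a potential game with ratio $O(\log^2m)$ by sharing each machine among classes of inefficiency. Caragiannis [4] obtains a potential game with ratio $O(\log m)$, and ratio $O(\log m/\log\log m)$ without a guarantee of existence. Abed and Huang [1] match the latter for symmetric mechanisms that are deterministic and IIA, or randomized and unbiased. Caragiannis and Fanelli [5] give an anonymous potential game with price of anarchy $O(\log m)$ and constant price of stability. Our main result obtains these guarantees by ordering alone, and its last step is the norm argument of [4, 5].

The recursion in Section 2 is the potential of Hart and Mas-Colell [11] for the egalitarian solution of Kalai and Samet [13]. Its linear case gives the expected completion times of the Rand policy of Cole et al. [7], designed for weighted completion time. What we add is that it remains realizable by random orders for all convex functions, together with a bound on its growth.

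Section 3 combines a lexicographic potential, as used for ShortestFirst, with the time sharing of [3] and with inefficiency thresholds, which go back to Davis and Jaffe [9]. The trees in Section 4 extend the construction of [10]. The factor $\log m/\log\log m$ caused by random collisions is familiar from [8, 14].

**Notation.** Logarithms are to base 2. We put $k=\lceil\log m\rceil$ and $h=k+1$. The *weight* of job $j$ is $w_j=\min_i p_{ij}$, and its *inefficiency* on machine $i$ is $p_{ij}/w_j$. In proofs of upper bounds we scale the optimal makespan to 1, and $O_i$ is the set of jobs on machine $i$ in a fixed optimal assignment. Thus $w_j\le1$ and $\sum_jw_j\le m$.

## 2 Existence result and the randomized mechanisms

This section contains three results. The first concerns a single machine. We write $S+j$ and $S-j$ for adding and removing a job.

**THEOREM 2.1.** *Let each job $j$ have a finite processing time $p_j>0$ and a convex, strictly increasing function $f_j$ on $[0,\infty)$ with $f_j(0)=0$. One can assign to every finite set $S$ of jobs a random order and a number $\Phi(S)$, both depending only on the jobs in $S$, with the following properties. We have $\Phi(\emptyset)=0$, the expected completion times $C_j(S)$ satisfy*

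$$f_j(C_j(S))=\Phi(S)-\Phi(S-j)\qquad\text{for all } j\in S, \tag{1}$$

*and $C_j(A)\le C_j(S)$ whenever $j\in A\subseteq S$.*

**THEOREM 2.2.** *There is a randomized mechanism, using no IDs, that induces a potential game on every instance, has pure price of anarchy $O(\log m)$, and has price of stability at most 32.*

**THEOREM 2.3.** *There is a randomized mechanism under which every pure equilibrium, if there is one, has makespan $O(\log m/\log\log m)$ times the optimum.*

For a set $S$ of jobs on one machine, let

$$p(S)=\sum_{j\in S}p_j,\qquad Q(S)=\frac12\Big(p(S)^2+\sum_{j\in S}p_j^2\Big).$$

We use the description of the single-machine scheduling polytope [15]. A vector $(C_j)_{j\in S}$ is the vector of expected completion times of some random order of $S$ if and only if

$$\sum_{j\in A}p_jC_j\ge Q(A)\quad\text{for all }A\subseteq S,\quad\text{with equality for }A=S. \tag{2}$$

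The equality shows that under any random order of a non-empty set,

$$p(S)\le2\max_{j\in S}C_j. \tag{3}$$

*Proof of Theorem 2.1.* We construct $\Phi(S)$ by induction on $|S|$, regard (1) as the definition of $C_j(S)$, and maintain two invariants.

- **I.** $\sum_{j\in S}p_jC_j(S)=Q(S)$.
- **II.** $C_j(S)\ge C_j(S-l)$ for all distinct $j,l\in S$. Equivalently, $\Phi(S)\ge\Phi(S-j)+\Phi(S-l)-\Phi(S-j-l)$.

These suffice. They give $\sum_{j\in A}p_jC_j(S)\ge\sum_{j\in A}p_jC_j(A)=Q(A)$ for $A\subseteq S$, so (2) supplies the random order.

Set $\Phi(\{j\})=f_j(p_j)$. For $|S|\ge2$, let

$$\varphi_0=\max_{l\ne r\in S}\big(\Phi(S-l)+\Phi(S-r)-\Phi(S-l-r)\big).$$

For $\varphi\ge\varphi_0$ the numbers $c_j(\varphi)=f_j^{-1}(\varphi-\Phi(S-j))$ are well defined, and the choice $\Phi(S)=\varphi$ satisfies Invariant II. The sum $\sum_jp_jc_j(\varphi)$ is continuous, strictly increasing, and unbounded. We show that it is at most $Q(S)$ at $\varphi_0$. Then exactly one $\varphi\ge\varphi_0$ also satisfies Invariant I.

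Let $l,r$ attain the maximum. Then $c_l(\varphi_0)=C_l(S-r)$ and $c_r(\varphi_0)=C_r(S-l)$. For any other $j\in S$, Invariant II for $S-j$ gives

$$\Phi(S-j)\ge\Phi(S-j-l)+\Phi(S-j-r)-\Phi(S-j-l-r),$$

and therefore

$$\varphi_0-\Phi(S-j)\le f_j(C_j(S-l))+f_j(C_j(S-r))-f_j(C_j(S-l-r)).$$

By Invariant II, the subtracted term is no larger than either of the other two. Since $f_j^{-1}$ is increasing and concave,

$$c_j(\varphi_0)\le C_j(S-l)+C_j(S-r)-C_j(S-l-r).$$

Multiply by $p_j$, sum, add the terms of $l$ and $r$, and apply Invariant I to the three smaller sets:

$$\sum_{j\in S}p_jc_j(\varphi_0)\le Q(S-l)+Q(S-r)-Q(S-l-r)=Q(S)-p_lp_r.\qquad\square$$

We now define the mechanism of Theorem 2.2. Machine $i$ applies Theorem 2.1 with $p_j=p_{ij}$ and

$$f_j(x)=w_jx^k.$$

The resulting function $\Phi_i$ depends only on the pairs $(p_{ij},w_j)$. We may average the random order over all exchanges of jobs with equal pairs, so no IDs are needed.

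We have no closed form for $\Phi_i$. The next lemma shows that $N_i(S)=\Phi_i(S)^{1/h}$ behaves enough like a load. We omit the index $i$.

**LEMMA 2.1.** *For every set $S$ and job $r\notin S$, we have $N(S)\le p(S)$ and $N(S+r)\le N(S)+2p_r$.*

*Proof.* Build $S$ one job at a time. By (1), adding $j$ raises $\Phi$ by at most $w_jp(S)^k\le p_jp(S)^k$. Hence $\Phi(S)\le p(S)^h$.

The second claim says that $\Phi(S+r)\le G(\Phi(S))$, where $G(y)=(y^{1/h}+2p_r)^h$. The derivative $G'(y)=(1+2p_ry^{-1/h})^k$ is decreasing, so $G$ is concave. Let $S$ be a minimal counterexample. It is non-empty by the first claim. For every $j\in S$,

$$\begin{aligned}
w_jC_j(S+r)^k&=\Phi(S+r)-\Phi(S-j+r)\\
&>G(\Phi(S))-G(\Phi(S-j))\\
&\ge G'(\Phi(S))\,w_jC_j(S)^k.
\end{aligned}$$

Taking $k$-th roots and using $N(S)\le p(S)$, we get

$$C_j(S+r)>\Big(1+\frac{2p_r}{p(S)}\Big)C_j(S).$$

Multiply by $p_j$, sum over $S$, and add $p_rC_r(S+r)\ge p_r^2$. As $Q(S)\ge p(S)^2/2$, this yields

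$$Q(S+r)>Q(S)+p_rp(S)+p_r^2.$$

But the two sides are equal by the definition of $Q$. $\square$

*Proof of Theorem 2.2.* Let $S_i$ be the set of jobs on machine $i$. By (1), when job $j$ moves and its cost changes from $C$ to $C'$, the sum $\sum_i\Phi_i(S_i)$ changes by $f_j(C')-f_j(C)$. So this sum is a potential.

Fix a pure equilibrium with costs $C_j$. Write $N_i=N_i(S_i)$ and $\|N\|=(\sum_iN_i^h)^{1/h}$. For every job $j$ and machine $i$,

$$w_jC_j^k\le(N_i+2p_{ij})^h-N_i^h. \tag{4}$$

If $j\notin S_i$, this follows from the equilibrium condition, (1), and Lemma 2.1. If $j\in S_i$, then (1) and Lemma 2.1 give the same bound with the smaller number $N_i(S_i-j)$ in place of $N_i$, and the right side increases with $N_i$.

Apply (4) to a fastest machine of $j$. It gives $C_j^k\le2h(N_i+2)^k$, and $2h\le4^k$. Thus $C_j\le4(\|N\|+2)$, and by (3) the makespan is at most $8(\|N\|+2)$.

An assignment of minimum potential is an equilibrium. It satisfies $\|N\|^h\le\sum_i\Phi_i(O_i)\le m$, so $\|N\|\le2$. This bounds the price of stability by 32.

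In an arbitrary equilibrium, building $S_i$ one job at a time and using the monotonicity in Theorem 2.1 shows that $N_i^h\le\sum_{j\in S_i}w_jC_j^k$. For $j\in O_i$ we have $p_{ij}\le1$, so by convexity the right side of (4) is at most $p_{ij}((N_i+2)^h-N_i^h)$. Summing over all jobs and applying Minkowski's inequality,

$$\|N\|^h\le\sum_i\big((N_i+2)^h-N_i^h\big)\le\big(\|N\|+2m^{1/h}\big)^h-\|N\|^h.$$

Therefore $2^{1/h}\|N\|\le\|N\|+4$, and $\|N\|\le4h/\ln2=O(\log m)$. $\square$

The following example shows that the logarithm cannot be removed for this mechanism.

**EXAMPLE 2.1.** Let $K=k/6\ge1$, and use only two machines. Two jobs have times $(K,1)$ and two have times $(1,K)$. Put each job on its slower machine. The makespan is $2K$, the optimum is 2, and each job pays $3K/2$.

Suppose that a job $r$ pays less by joining the pair $a,b$ on the other machine. Then $Q$ grows there by $2K+1$, so by Invariant I the costs of $a$ and $b$ each grow by more than $1/4$. By (1),

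$$C_r(\{a,b,r\})^k\ge C_a(\{a,b,r\})^k-C_a(\{a,b\})^k\ge(3K/2)^k\big((1+1/k)^k-1\big)\ge(3K/2)^k.$$

This is a contradiction, so the assignment is an equilibrium.

To go below $\log m$, we rescale the completion times of the mechanism BCOORD [4] so that they satisfy (2).

*Proof of Theorem 2.3.* Assume $m\ge3$. Call $j$ *regular* on $i$ if $p_{ij}\le mw_j$, and in that case let $\theta_{ij}=(p_{ij}/w_j)^{1/k}\in[1,2]$. For a set $S$ of jobs regular on $i$, put

$$L=\sum_{j\in S}p_{ij},\qquad T=\sum_{j\in S}\theta_{ij}p_{ij},\qquad\psi_i(S)=\frac{L^2}{2T},$$

with $\psi_i(\emptyset)=0$. If the size of a job with a fixed factor $\theta$ grows continuously, then $\psi_i$ grows at rate $(L/T)(1-\theta L/(2T))\in[0,1]$. So adding $j$ raises $\psi_i$ by an amount in $[0,p_{ij}]$.

Machine $i$ first runs its set $S$ of regular jobs, in a random order with

$$C_j=\theta_{ij}\psi_i(S)+p_{ij}/2.$$

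Such an order exists because condition (2) reduces to $\psi_i(S)\ge\psi_i(A)$. The other jobs follow in uniformly random order.

Fix a pure equilibrium, and let $\psi_i$ be the value on machine $i$. If $j$ is regular on $i$ and $p_{ij}\le1$, then $C_j\le\theta_{ij}(\psi_i+2)$. The jobs that are not regular on their optimal machines have total weight at most 1. Moving them to their fastest machines gives an assignment in which all jobs are regular, all sizes are at most 1, and all loads are at most 2.

Suppose that $j$ is on $i$ in this assignment and is regular on its equilibrium machine $i'$. Then

$$p_{i'j}\psi_{i'}^k\le w_jC_j^k\le p_{ij}(\psi_i+2)^k.$$

The regular load of machine $i'$ is at least $2\psi_{i'}$, so summing gives $\sum_i\psi_i^h\le\sum_i(\psi_i+2)^k$.

Let $y=4k/\ln k$. For $\psi\ge y$ we have $(\psi+2)^k\le\sqrt k\,\psi^k\le\psi^h/2$. Hence $\sum_i\psi_i^h\le2m(y+2)^k$, and every $\psi_i$ is at most $2(y+2)$. Comparing each job with its fastest machine gives $C_j=O(y)$, and (3) completes the proof. $\square$

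## 3 A deterministic mechanism

In a *round of best responses*, every job gets at least one turn, in any order. In its turn a job moves to a best machine unless it is already on one.

**THEOREM 3.1.** *There is a deterministic mechanism, computable in polynomial time, that induces a potential game on every instance and has pure price of anarchy at most $24h^2=O(\log^2m)$. From any assignment, $n$ rounds of best responses reach a pure equilibrium.*

Let $\beta=1+1/h^2$. For each integer $\ell$, *epoch* $\ell$ is the interval $(\beta^{\ell-1},\beta^\ell]$, and its *threshold* is $\lambda_\ell=2^{\ell\bmod h}$. The *key* of job $j$ for a time $C$ in epoch $\ell$ is the triple

$$\kappa_j(C)=(\ell,\ C-\lambda_\ell w_j,\ \text{ID of }j).$$

Keys are compared lexicographically. Whenever machine $i$ is free, say at time $t$, it starts the waiting job with the least value of $\kappa_j(t+p_{ij})$. The order of two jobs can depend on $t$, so IIA fails.

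Two features of this rule matter. The key $\kappa_j(C)$ is strictly increasing in $C$ and does not depend on the machine, which gives convergence. Also, among jobs that would finish in epoch $\ell$, those of inefficiency at most $\lambda_\ell$ come first, which gives the bound on the makespan.

**LEMMA 3.1.** *The mechanism induces a potential game, and $n$ rounds of best responses reach a pure equilibrium.*

*Proof.* Give each job the key of its actual completion time. Compare the schedules of machine $i$ with and without a job $j$. They agree up to the time $t$ at which $j$ starts in the former. Any other job $l$ that has not started before $t$ has, in both schedules, a key of at least $\kappa_l(t+p_{il})>\kappa_j(t+p_{ij})$.

Now let $j$ make an improving move, lowering its key to $\kappa'$. Applying this observation to its old and new machines, we see that the keys below $\kappa'$ are unchanged, while $\kappa'$ is new. So the increasing list of all keys decreases lexicographically.

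For convergence we grow a set of *settled* jobs, initially empty. They form a prefix of each machine $i$, of total length $t_i$. Whatever the other jobs do, they keep their positions and have no improving move.

Let an unsettled job $j$ and a machine $i$ minimize $\kappa_j(t_i+p_{ij})$, and put $C=t_i+p_{ij}$. No machine can finish $j$ before $C$. Any machine $i'$ with $t_{i'}+p_{i'j}=C$ would run $j$ right after its prefix, wherever the other unsettled jobs are. So $j$ is settled after its next turn, and each round settles at least one job. $\square$

For the rest of the section, fix a pure equilibrium with completion times $C_j$.

**LEMMA 3.2.** *Let $(a,b]$ be an epoch of length at least 4 with threshold $\lambda$. Suppose that $C_j>b$ and $p_{ij}\le\min\{1,\lambda w_j\}$. Then the jobs that machine $i$ completes in this epoch have total weight at least $3/\lambda$.*

*Proof.* At every time $t\le b-1$ at which machine $i$ becomes free, including time 0, it starts a job $l\ne j$ with

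$$\kappa_l(t+p_{il})<\kappa_j(t+p_{ij}). \tag{5}$$

Otherwise, by staying on $i$ or moving to it, job $j$ would start at the first such $t$ at which this fails, and would finish by $b$.

Since $t+p_{ij}\le b$, inequality (5) shows that all of these jobs $l$ finish by $b$. Those that finish after $a$ cover the interval $(a,b-1]$, so their total size is at least 3. For each of them, both keys in (5) belong to the given epoch. Hence $p_{il}-\lambda w_l\le p_{ij}-\lambda w_j\le0$, that is, $w_l\ge p_{il}/\lambda$. $\square$

*Proof of Theorem 3.1.* It remains to bound the makespan. For $j\in O_i$, let the *class* of $j$ be the least $\lambda\in\{1,2,4,\dots\}$ with $p_{ij}\le\lambda w_j$. The jobs of class $\lambda$ in $O_i$ have total weight at most $2/\lambda$. Since $2^{h-1}\ge m$, all jobs of class above $2^{h-1}$ together have weight at most 1.

Consider an epoch of length at least 4 with threshold $\lambda$. Apply Lemma 3.2 to every machine $i$ for which $O_i$ contains a job of class $\lambda$ that is unfinished at the end of the epoch. It follows that the weight completed in the epoch is at least the weight of all such unfinished jobs.

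Let $U(t)$ be the total weight of the jobs with $C_j>t$. A block of $h$ consecutive epochs uses every threshold once. If the block covers $(a,b]$ and its epochs have length at least 4, we obtain $U(a)-U(b)\ge U(b)-1$. Equivalently,

$$U(b)-1\le\tfrac12\big(U(a)-1\big).$$

Since $U(0)\le m$, after $h$ such blocks we have $U<2$. The next block contains an epoch with threshold 1. If a job outlasted that epoch, Lemma 3.2 applied to its fastest machine would show that weight at least 3 is completed in it. This is impossible.

The first epoch of length at least 4 begins before time $4\beta h^2$. So the makespan is at most $4h^2\beta^{h^2+h+1}\le4e^{7/4}h^2<24h^2$. $\square$

## 4 Lower bounds and mixed equilibria

Mixed equilibria exist under every mechanism. We now determine how good they can be when the policies are deterministic.

**THEOREM 4.1.** *Every deterministic mechanism, with or without IIA, has pure price of anarchy at least $\log m-O(\log\log m)$ and mixed price of anarchy $\Omega(\log^2m/\log\log m)$.*

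**THEOREM 4.2.** *The inefficiency-based policy of [3], which orders jobs by increasing $p_{ij}/w_j$ and breaks ties by ID, has mixed price of anarchy $O(\log^2m/\log\log m)$.*

Without IIA a machine has no single preference list, so the oriented matchings of [10] are not available. We use the following structure instead.

Let $V$ be a set of nodes in which every node $u$ has an arbitrary ranking of each subset of $V-u$. Consider a rooted tree on some of the nodes, whose root $u$ has the set $S$ of children. The tree *blocks* $v$ if it does not contain $v$ and $u$ ranks $v$ last in $S+v$.

A *0-tree* is a single node. In a *$q$-tree*, the root $u$ has $q$ children, which it ranks as $u_1,\dots,u_q$, and the subtree of $u_s$ is an $(s-1)$-tree that blocks $u$. A $q$-tree has $2^q$ nodes.

Given integers $K\ge1$ and $B\ge0$, call a pair $\{u,v\}$ *good* if the following holds, and also holds with $u$ and $v$ exchanged. For every set $F\subseteq V-u$ of at most $B$ nodes, some $K$-tree rooted at $u$ avoids $F$ and blocks $v$.

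**LEMMA 4.1.** *All but at most $2K^2(B+K2^K)|V|$ pairs are good.*

*Proof.* For $0\le q\le K$, let $B_q=B+(K-q)2^K$. Write $u\to_qv$ if, for every $F\subseteq V-u$ with $|F|\le B_q$, some $q$-tree rooted at $u$ avoids $F$ and blocks $v$. Call $\{u,v\}$ *$q$-good* if $u\to_sv$ and $v\to_su$ for all $s\le q$. Every pair is 0-good, and every $K$-good pair is good.

Fix $u$ and $q\ge1$. Let $X$ be the set of nodes $v$ for which $\{u,v\}$ is $(q-1)$-good but $u\to_qv$ fails, and let $F_v$ witness the failure. We claim that $|X|\le q(2B_q+1)$.

Suppose not. Join two nodes of $X$ if either lies in the witness of the other. Every subgraph of this graph has average degree at most $2B_q$, so the graph can be colored with $2B_q+1$ colors. It therefore has an independent set $Y$ of size $q+1$. Let $v$ be the node that $u$ ranks last in $Y$, and let $u_1,\dots,u_q$ be its ranking of $Y-v$. None of the $u_s$ lies in $F_v$.

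For $s=1,\dots,q$ in turn, choose an $(s-1)$-tree rooted at $u_s$ that blocks $u$ and avoids $F_v$, $Y-u_s$, and the trees already chosen. This is possible because $u_s\to_{s-1}u$, and the forbidden set omits $u_s$ and has size at most

$$B_q+q+2^{q-1}\le B_{q-1}\le B_{s-1}.$$

Attaching these trees to $u$ gives a $q$-tree that avoids $F_v$ and blocks $v$. This contradiction proves the claim.

Every pair that is not $K$-good is counted in such a set $X$, for one of its two nodes and some $q\le K$. Since $q(2B_q+1)\le2K(B+K2^K)$, the lemma follows. $\square$

*Proof of Theorem 4.1.* We may assume that $m$ is large.

*Pure equilibria.* Let $V$ be the set of machines. For every pair $\{u,v\}$, create a job $uv$ with its own ID, with time 1 on $u$ and $v$, and with infinite time elsewhere. Node $u$ ranks a set $S$ in the order in which its policy runs the jobs $uv$, $v\in S$. By Lemma 4.1 with $B=0$, a $K$-tree exists whenever $m>4K^32^K+1$. This allows $K=\log m-O(\log\log m)$.

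Keep only the jobs of the tree edges, and place each on its parent node. The job joining $u$ to its child $u_s$ finishes at time $s$. On $u_s$ it would run after $s-1$ other jobs, and would again finish at time $s$. So this is an equilibrium of makespan $K$. Placing each job on its child node gives makespan 1.

*Mixed equilibria.* We use trees to keep certain jobs away from their fast machines, and then let those jobs collide at random on slow ones. Put

$$g=\lfloor m^{1/6}\rfloor,\qquad K=\lfloor(\log m)/6\rfloor,\qquad B=g^22^K\le\sqrt m.$$

Call $g$ of the machines *slow*, and let $V$ consist of the others. Divide $V$ as evenly as possible into $g$ groups, one for each slow machine. For $u,v\in V$, the job $uv$ now has time 1 on $u$ and $v$, time $K$ on the slow machines of their groups, and infinite time elsewhere. Define the rankings on $V$ from these jobs as before.

By Lemma 4.1, only $O(m^{3/2}\log^2m)$ pairs fail to be good. After any $B$ nodes are deleted, two groups still have $\Omega(m^{5/3})$ pairs between them, and hence a good pair.

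For each pair $\{x,y\}$ of slow machines in turn, choose a good pair $u,v$ of unused nodes from their two groups. Then choose a $K$-tree rooted at $u$ that blocks $v$, and one rooted at $v$ that blocks $u$, each avoiding all earlier trees. At most $B$ nodes are used in total, so these choices are possible. Denote the job $uv$ by $J_{xy}$.

Include all tree jobs in the instance, each on its parent node. They pay at most $K$, so they gain nothing on a slow machine. A job $J_{xy}$ has time $K$ on $x$ and $y$, and would finish at time $K+1$ on either of its two roots. Whichever jobs $J_{xy}$ we include, the optimum is 1: tree jobs go to their child nodes, and each $J_{xy}$ goes to one of its own roots.

Let $d=\lfloor\log m/(14\log\log m)\rfloor$. A *spider* consists of distinct slow machines $x,y_1,\dots,y_d,z_1,\dots,z_d$ with the following property. When $y_s$ has exactly the two jobs $J_{y_sz_s}$ and $J_{xy_s}$, it runs $J_{y_sz_s}$ first.

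Any $3d^2$ slow machines contain a spider. To see this, pick $y_1,\dots,y_d$ and a set $W$ of $2d^2$ further machines. Each $y_s$ defines a tournament on $W$, in which $z$ beats $x$ if $J_{y_sz}$ runs before $J_{xy_s}$. In a tournament, at most $2d-1$ nodes are beaten by fewer than $d$ others. So some $x\in W$ is beaten by at least $d$ nodes in each of the $d$ tournaments, and we can choose distinct $z_s$.

Take $\lfloor g/(3d^2)\rfloor\ge m^{1/7}$ disjoint spiders, and include their jobs $J_{xy_s}$ and $J_{y_sz_s}$. These jobs randomize independently, as follows.

- Job $J_{xy_s}$ selects $x$ with probability $1/(dK)$, and $y_s$ otherwise. Let $\alpha_s$ be the expected number of jobs ahead of it when it selects $x$. Whatever the policy of $x$ is, $\alpha_s\le(d-1)/(dK)<1/K$.
- Job $J_{y_sz_s}$ selects $y_s$ with probability $\alpha_s$, and $z_s$ otherwise.

The second job pays $K$ on both of its slow machines. The first pays $K(1+\alpha_s)<K+1$ in expectation on both of its slow machines. So we have a mixed equilibrium.

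The center $x$ of a spider receives all $d$ of its jobs with probability $(dK)^{-d}\ge(\log m)^{-2d}\ge m^{-1/7}$. The spiders are independent, so with probability at least $1-1/e$ some center has load $dK=\Omega(\log^2m/\log\log m)$. $\square$

For the upper bound, we apply the halving argument of [3] to a schedule of expected loads.

*Proof of Theorem 4.2.* Let $x_{ij}$ be the probabilities in a mixed equilibrium. Let $s_{ij}$ be the sum of $x_{il}p_{il}$ over the jobs $l$ that machine $i$ orders before $j$. The expected cost of $j$ on $i$ is $s_{ij}+p_{ij}$. Its minimum $c_j$ over all machines is attained whenever $x_{ij}>0$.

Form a fractional schedule in which $j$ occupies the interval $(s_{ij},s_{ij}+x_{ij}p_{ij}]$ of machine $i$ and processes weight at rate $w_j/p_{ij}$. Rates do not increase along a machine, and all pieces of $j$ end by time $c_j$. Let $R(t)$ be the weight processed after time $t$, so that $R(0)\le m$.

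Let $X=\{j:c_j>t+2\}$. If $j\in X\cap O_i$, then $s_{ij}>t+1$, so machine $i$ has rate at least $w_j/p_{ij}$ throughout $(t,t+1]$. As $\sum_{j\in O_i}p_{ij}\le1$, the largest of these ratios is at least the total weight of $X\cap O_i$. Summing over the machines,

$$R(t)-R(t+1)\ge\sum_{j\in X}w_j\ge R(t+2).$$

Hence $R(t+2)\le R(t)/2$, and $R(2h)<1$. If some $c_j$ exceeded $D=2h+2$, a fastest machine of $j$ would have rate 1 throughout $(2h,2h+1]$, which is impossible.

So every expected load is at most $D$, and $p_{ij}\le D$ whenever $x_{ij}>0$. The load of a machine is thus a sum of independent variables in $[0,D]$ with total mean at most $D$. By the Chernoff bound, it exceeds $yD$ with probability at most $(e/y)^y$ for $y\ge1$. The expected makespan is therefore at most

$$D+D\int_1^\infty\min\{1,\,m(e/y)^y\}\,dy=O\Big(\frac{\log^2m}{\log\log m}\Big).\qquad\square$$

## References

[1] F. Abed and C.-C. Huang. Preemptive coordination mechanisms for unrelated machines. In *Proc. 20th European Symp. on Algorithms*, pages 12–23, 2012.

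[2] Y. Azar, L. Fleischer, K. Jain, V. Mirrokni, and Z. Svitkina. Optimal coordination mechanisms for unrelated machine scheduling. *Operations Research*, 63(3):489–500, 2015.

[3] Y. Azar, K. Jain, and V. Mirrokni. (Almost) optimal coordination mechanisms for unrelated machine scheduling. In *Proc. 19th ACM-SIAM Symp. on Discrete Algorithms*, 2008.

[4] I. Caragiannis. Efficient coordination mechanisms for unrelated machine scheduling. *Algorithmica*, 66:512–540, 2013.

[5] I. Caragiannis and A. Fanelli. An almost ideal coordination mechanism for unrelated machine scheduling. arXiv:1605.04674, 2016.

[6] G. Christodoulou, E. Koutsoupias, and A. Nanavati. Coordination mechanisms. *Theoretical Computer Science*, 410(36):3327–3336, 2009.

[7] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, and N. Olver. Decentralized utilitarian mechanisms for scheduling games. *Games and Economic Behavior*, 92:306–326, 2015.

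[8] A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. *ACM Transactions on Algorithms*, 3(1), 2007.

[9] E. Davis and J. M. Jaffe. Algorithms for scheduling tasks on unrelated processors. *J. ACM*, 28(4):721–736, 1981.

[10] L. Fleischer and Z. Svitkina. Preference-constrained oriented matching. In *Proc. 7th Workshop on Analytic Algorithmics and Combinatorics*, 2010.

[11] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3):589–614, 1989.

[12] N. Immorlica, L. Li, V. Mirrokni, and A. S. Schulz. Coordination mechanisms for selfish scheduling. *Theoretical Computer Science*, 410(17):1589–1598, 2009.

[13] E. Kalai and D. Samet. Monotonic solutions to general cooperative games. *Econometrica*, 53(2):307–327, 1985.

[14] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In *Proc. 16th Symp. on Theoretical Aspects of Computer Science*, 1999.

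[15] M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285, 1993.
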